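# Optimal Sampling Measures for Operator-Valued Fourier Feature Maps, Uniform Convergence, and 3/2-Stable Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A random Fourier feature map for an operator-valued kernel comes from a factorization $\mu=\tilde\mu\rho$ of the spectral measure, and Minh (2016) observed that the probability measure $\rho$ is not unique. We determine how small the uniform error can be made by choosing $\rho$. The answer is an explicit integral, with exponent $2/3$, computed from the volumes of the level sets of the kernel. It holds in the Hilbert-Schmidt norm, for every number $D$ of frequencies and without any smoothness, up to absolute constants and a term of order $\sqrt{n/D}$ on $\mathbb R^n$. The optimal order is always attained by a bounded feature map. As a consequence, a scalar kernel has Fourier features with uniform rate $D^{-1/2}$ if and only if the harmonizable $3/2$-stable process with the same spectral measure has continuous paths. An operator-valued kernel $k$ with a bounded feature map attains this rate if and only if every scalar kernel $\operatorname{tr}(Bk)$, with $B$ positive and Hilbert-Schmidt, does. For explicit kernels, the best $\rho$ improves on the usual choice by a power of $D$.

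## 1. Introduction

This paper studies the choice of the measure from which random Fourier features are sampled. Rahimi and Recht (2007) approximate a scalar shift-invariant kernel by drawing frequencies from its spectral measure. For an operator-valued kernel, the spectral measure $\mu$ takes operator values and must first be factored as $\tilde\mu\rho$, with $\rho$ a probability measure (Brault et al., 2016; Minh, 2016). Minh showed that there are many such factorizations, some bounded and some unbounded. He proposed the normalized trace of $\mu$ as a general choice, and found bounded maps more accurate in his experiments. This leads to a question that is nontrivial even for scalar kernels: *what is the smallest uniform error that any factorization achieves?*

**Our contributions.**

1. *Firstly*, we construct a probability measure $\rho$, adapted to the kernel, the domain and the number of frequencies, whose feature map is bounded (Theorem 3 and Proposition 4).
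2. *Secondly*, we prove a matching lower bound for *every* $\rho$. This gives a formula for the optimal error of each individual kernel (Theorem 5).
3. *Thirdly*, we characterize the kernels for which some $\rho$ gives the rate $D^{-1/2}$ (Theorem 6). A logarithmic moment of any order greater than $1/2$ suffices, and order $1/2$ does not (Corollary 7).
4. *Fourthly*, we evaluate the formula for rough scalar kernels and for separable, diagonal, curl-free and divergence-free kernels.

**Related work.** The uniform bounds known to us concern a given $\rho$. For scalar kernels with $\rho=\mu$, Sutherland and Schneider (2015) and Sriperumbudur and Szabó (2015) sharpened the bound of Rahimi and Recht. The latter obtained the rate $D^{-1/2}$ under a second moment condition. For operator-valued kernels, Brault et al. (2016) assume a second moment and Minh (2016) a first moment.

The closest results come from the theory of the empirical characteristic function, which is the scalar case with $\rho=\mu$. There the uniform central limit theorem holds if and only if the stationary *Gaussian* process with spectral measure $\mu$ is continuous, and a logarithmic moment of order greater than $1$ suffices (Marcus, 1981; Csörgő, 1981a,b). We show that optimizing over $\rho$ replaces the Gaussian process by the $3/2$-stable one, whose continuity was characterized by Marcus and Pisier (1984).

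Changes of sampling measure have been studied through leverage scores (Bach, 2017; Avron et al., 2017; Li et al., 2019). Those works treat $L^2$, spectral or statistical errors relative to given data. Random Fourier series with given coefficients, including vector-valued ones, are treated by Ledoux and Talagrand (1991, Chapter 13) and Bednorz and Latała (2014). Our lower bound uses the main theorem of the last paper. Other borrowed ideas are credited where they occur.

**Organization.** Section 2 fixes the setting. Section 3 states the main results and Section 4 applies them to examples. The main results are proved in Appendix A.

## 2. Background

Let $\mathcal H$ be a real separable Hilbert space. Let $\mathcal S$ be the space of self-adjoint Hilbert-Schmidt operators on $\mathcal H$, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and norm $\|\cdot\|$. Let $\mathcal S^+$ be its cone of positive operators. We have $\langle A,B\rangle\ge0$ for $A,B\in\mathcal S^+$, so the norm is monotone on $\mathcal S^+$.

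The Euclidean norm is $|\cdot|$. The letters $C,c$ denote positive absolute constants, which may change from line to line. For a symmetric probability measure $\nu$ on $\mathbb R^n$, put $\hat\nu(\omega)=\int\cos\langle\omega,u\rangle\,d\nu(u)$.

**Operator-valued Fourier feature maps (Minh, 2016).** We consider kernels $K(x,y)=k(x-y)$ with

$$k(x)=\int_{\mathbb R^n}\cos\langle\omega,x\rangle\,\mu(\omega)\,d\omega,\qquad \mu(\omega)\in\mathcal S^+ .$$

Here $d\omega$ may be Lebesgue measure or any other $\sigma$-finite Borel measure. Since $k(0)\pm k(x)$ are positive, $\|k(x)\|\le\|k(0)\|$.

A *sampling density* is a probability density $\rho$ that is positive wherever $\mu\neq0$. Put $\tilde\mu=\mu/\rho$, draw $\omega_1,\dots,\omega_D$ independently from $\rho$, and set

$$\hat k_D(x)=\frac1D\sum_{l=1}^D\cos\langle\omega_l,x\rangle\,\tilde\mu(\omega_l).$$

This is the kernel of the feature map with blocks $D^{-1/2}\cos\langle\omega_l,x\rangle\,\tilde\mu(\omega_l)^{1/2}$ and $D^{-1/2}\sin\langle\omega_l,x\rangle\,\tilde\mu(\omega_l)^{1/2}$. We call the map *bounded* if $\|\tilde\mu\|$ is essentially bounded.

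**The uniform error.** Let $\Omega\subset\mathbb R^n$ be compact, convex and symmetric about $0$, with nonempty interior. For inputs in a convex body $\mathcal X$, take $\Omega=\mathcal X-\mathcal X$. Let $\lambda$ be the uniform probability measure on $\Omega$. Define

$$\mathcal E_D(\rho)=\mathbb E\sup_{x\in\Omega}\|\hat k_D(x)-k(x)\|,\qquad \mathcal E_D^*=\inf_\rho\mathcal E_D(\rho),\qquad \kappa=\sqrt n\,\|k(0)\|.$$

**Standing assumption.** We assume only that

$$0<V:=\int\|\mu(\omega)\|\,d\omega<\infty .$$

Every $\rho$ satisfies $\mathbb E_\rho\|\tilde\mu\|=V$. Thus $V<\infty$ is necessary for a finite expected error, and it is equivalent to the existence of a bounded feature map. It holds whenever $k(0)$ is trace class.

## 3. Optimal Sampling Measures

### 3.1 The Profile of a Kernel

**Definition 1.** The *profile* of a continuous positive definite function $g:\mathbb R^n\to\mathbb R$ is

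$$m_g(t)=\min\big\{\epsilon\ge0:\ \lambda\{x: g(0)-g(x)\le\epsilon\}\ge e^{-t}\big\},\qquad t>0 .$$

For $L\in\mathbb N\cup\{\infty\}$, set

$$J_L(g)=\left(\int_0^L\Big(\frac{m_g(t)}{t}\Big)^{2/3}dt\right)^{3/2}.$$

For operator-valued $k$, put $k_B(x)=\langle B,k(x)\rangle$ and

$$J_L(k)=\sup\{J_L(k_B):\ B\in\mathcal S^+,\ \|B\|\le1\}.$$

The profile is nonincreasing and at most $2g(0)$, so $J_L(k)$ is finite for finite $L$. If $g$ is radial and decreasing and $\Omega$ is the ball of radius $R$, then $m_g(t)=g(0)-g(x)$ for $|x|=Re^{-t/n}$.

### 3.2 First Main Result: Construction of the Probability Measure

Throughout, $t_j=2^jn$ for $j\ge0$, and $\infty\cdot0=0$.

**Definition 2.** Let $L\in\mathbb N\cup\{\infty\}$ and let $N$ be the number of $j\ge0$ with $t_j\le L$. A measurable function $w:\mathbb R^n\to(0,\infty]$ is a *weight of order $L$* if the following hold.

1. There are numbers $a_j>0$ and symmetric probability measures $\nu_j\le e^{t_j}\lambda$, for $0\le j<N$, such that
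$$\sum_{j<N}\frac{t_j}{a_j^2}\le2,\qquad w\ge\sqrt n+\sum_{j<N}a_j(1-\hat\nu_j).$$
2. The operator $W=\int w\mu\,d\omega$ exists in $\mathcal S^+$, in the sense that $\langle B,W\rangle=\int w\langle B,\mu\rangle\,d\omega$ for all $B\in\mathcal S^+$.

**Theorem 3 (Sampling Density from a Weight).** *Let $w$ be a weight of order $L$. Then*

$$\rho_w(\omega)=\frac{\|\mu(\omega)\|}{2V}+\frac{w(\omega)\operatorname{tr}[W\mu(\omega)]}{2\|W\|^2}\tag{1}$$

*is a sampling density with $\|\tilde\mu\|\le2V$. For every integer $1\le D\le L$,*

$$\mathcal E_D(\rho_w)\le\frac{17V+66\|W\|}{\sqrt D}.$$

*For each $s>0$, the uniform error exceeds its mean by more than $V\sqrt{8s/D}$ with probability at most $e^{-s}$.*

**Proposition 4.** *If $J_L(k)<\infty$, there is a weight of order $L$ with $\|W\|\le3J_L(k)+2\kappa$.*

The first term in (1) controls the error at a single point. The second controls the additional cost of the supremum over $\Omega$.

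### 3.3 Second Main Result: The Optimal Uniform Error

**Theorem 5 (Optimal Uniform Error).** *There are absolute constants $c,C>0$ such that, for all $n$, $\mathcal H$, $k$, $\Omega$ and $D$,*

$$c\,\big(V+J_D(k)+\kappa\big)\ \le\ \sqrt D\,\mathcal E_D^*+\kappa\ \le\ C\,\big(V+J_D(k)+\kappa\big).\tag{2}$$

*The upper bound is attained by a bounded feature map. Moreover, if $\mu(\omega)d\omega$ is not concentrated on a single pair $\{\omega_0,-\omega_0\}$, then*

$$\mathcal E_D^*\asymp\frac{J_D(k)}{\sqrt D},\tag{3}$$

*with constants that depend on $k$ and $\Omega$ but not on $D$.*

In particular, unbounded feature maps cannot improve the order of the expected error.

**Remark.** The following heuristic explains the exponent. In the scalar case, the frequencies fall into groups of mass about $m_j=m_k(t_j)$, and the supremum over $\Omega$ costs a factor $\sqrt{t_j}$ on group $j$. If that group receives a fraction $p_j$ of the samples, the error is about $\sum_jm_j\sqrt{t_j/(Dp_j)}$. The minimum over $(p_j)$ is $D^{-1/2}(\sum_jt_j^{1/3}m_j^{2/3})^{3/2}$.

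### 3.4 Third Main Result: Kernels with Rate $D^{-1/2}$

Let $\xi$ be a finite positive measure on $\mathbb R^n$. The *harmonizable $3/2$-stable process* with spectral measure $\xi$ is the complex process $X$ satisfying

$$\mathbb E\exp\Big(i\operatorname{Re}\sum_rz_rX(x_r)\Big)=\exp\Big(-\int\Big|\sum_rz_re^{i\langle\omega,x_r\rangle}\Big|^{3/2}d\xi(\omega)\Big)$$

for all finite families $z_r\in\mathbb C$ and $x_r\in\mathbb R^n$.

**Theorem 6 (Characterization of the Rate $D^{-1/2}$).** *The following are equivalent.*

- (a) *For some $\rho$, the sequence $\sqrt D\sup_\Omega\|\hat k_D-k\|$ is bounded in probability.*
- (b) *For some $\rho$ with a bounded feature map, $\sup_D\sqrt D\,\mathcal E_D(\rho)<\infty$.*
- (c) $J_\infty(k)<\infty$.
- (d) *$J_\infty(k_B)<\infty$ for every $B\in\mathcal S^+$.*
- (e) *For every $B\in\mathcal S^+$, the harmonizable $3/2$-stable process with spectral measure $\langle B,\mu(\omega)\rangle d\omega$ has a version with continuous paths on $\Omega$.*

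Thus, if each scalar kernel $k_B$ attains the rate $D^{-1/2}$ with a sampling density of its own, then one density attains it for $k$ in the Hilbert-Schmidt norm. When $\dim\mathcal H<\infty$, it suffices to test $B=I$, because $J_\infty(k_B)$ is monotone in $B$.

For a scalar kernel the criterion is $\int_0^\infty(m_k(t)/t)^{2/3}dt<\infty$. The classical Gaussian criterion for $\rho=\mu$ is the same condition with exponent $1/2$.

**Corollary 7.** (i) *Suppose that $\int\log^\alpha(2+|\omega|)\,\|\mu(\omega)\|\,d\omega<\infty$ for some $\alpha>1/2$. Then* (b) *holds for the density* (1) *with $w(\omega)=\log^\alpha(2+|\omega|)$. For $\alpha=1/2$, there is a scalar kernel with this moment finite for which* (a) *fails.*

(ii) *Suppose that $\|k(0)-k(x)\|\le\Lambda r\|k(0)\|$ for all $0<r\le1$ and $x\in r\Omega$. Then $J_\infty(k)\le C\kappa\sqrt{\log(2+\Lambda)}$. Hence one $\rho$, with a bounded feature map, satisfies for all $D$*

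$$\mathcal E_D(\rho)\le C\,\frac{V+\|k(0)\|\sqrt{n\log(2+\Lambda)}}{\sqrt D}.\tag{4}$$

**Comparison with the convergence analysis in Minh (2016).** That analysis assumes $\mathbf m_1=\int|\omega|\,\|\mu\|\,d\omega<\infty$. This implies the hypothesis of (ii) with $\Lambda=\mathbf m_1\operatorname{diam}(\Omega)/\|k(0)\|$. The bound obtained there is of order at least $V\sqrt{n\log D/D}$ for large $D$. In (4) there is no $\log D$, and the dimension multiplies $\|k(0)\|$, which can be much smaller than $V$.

## 4. Examples

**Example 1 (Separable kernels).** If $k=gA$ with $g(0)=1$ and $A\in\mathcal S^+$, then $V=\|A\|$ and $J_D(k)=\|A\|J_D(g)$.

**Example 2 (A gain of a power of $D$).** Let $n=1$, $\Omega=[-1,1]$ and $0<\alpha<1$. Put $k(0)=1$, $k(x)=0$ for $|x|\ge1$, and

$$k(x)=1-\Big(1+\tfrac12\log\tfrac1{|x|}\Big)^{-\alpha}\qquad(0<|x|<1).$$

This function is continuous, and it is convex on $(0,\infty)$. By Pólya's criterion it is positive definite. Its profile is $m_k(t)=(1+t/2)^{-\alpha}$, so (3) gives, for $D\ge2$,

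$$\mathcal E_D^*\asymp\begin{cases}D^{-\alpha},&\alpha<1/2,\\ D^{-1/2}\log^{3/2}D,&\alpha=1/2,\\ D^{-1/2},&\alpha>1/2.\end{cases}$$

Here the trace measure of Minh coincides with the choice $\rho=\mu$ of Rahimi and Recht. We show in Appendix A.3 that, for large $D$,

$$\mathcal E_D(\mu)\ge c\,D^{-\alpha/(1+\alpha)}.\tag{5}$$

For $\alpha=1/2$, the usual choice therefore needs at least order $\epsilon^{-3}$ frequencies to reach error $\epsilon$. The best choice needs order $\epsilon^{-2}\log^3(1/\epsilon)$.

**Example 3 (Diagonal kernels).** Let $n=1$, $\Omega=[-1,1]$ and $g_i(x)=\exp(-e^{2^{i+1}}x^2)$ for $i\ge0$. For summable $\gamma_i\ge0$, put $g=\sum_i\gamma_ig_i$ and $s_i=2^{i/2}\gamma_i$. Then

$$m_g(t)=\sum_i\gamma_i\big(1-\exp(-e^{2(2^i-t)})\big).$$

Thus $m_g\ge\gamma_i/2$ on $[2^{i-1},2^i]$, and $m_g(t)^{2/3}\le\sum_i\gamma_i^{2/3}\min(1,e^{4(2^i-t)/3})$. Integration gives $J_\infty(g)\asymp\|s\|_{\ell^{2/3}}$.

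Now let $k=\operatorname{diag}(\gamma_ig_i)$ on $\mathcal H=\ell^2$, so that $k_B=\sum_iB_{ii}\gamma_ig_i$. Hölder's inequality and its equality case give

$$\sup_{\|\mathbf a\|_{\mathcal H}\le1}J_\infty(\langle\mathbf a,k\mathbf a\rangle)\asymp\|s\|_{\ell^2},\qquad J_\infty(k)\asymp\|s\|_{\ell^1},\qquad J_\infty(\operatorname{tr}k)\asymp\|s\|_{\ell^{2/3}}.$$

So the operators $B$ in Theorem 6 can be replaced neither by rank-one projections nor by the identity.

**Example 4 (Curl-free and divergence-free kernels).** Let $n\ge2$, let $\Omega$ be the ball of radius $R$, and write $r=|x|/\sigma$. The kernels induced by the Gaussian $e^{-r^2}$ are

$$k_{\rm curl}(x)=\frac{2e^{-r^2}}{\sigma^2}\Big[I-\frac{2xx^T}{\sigma^2}\Big],\qquad k_{\rm div}(x)=\frac{2e^{-r^2}}{\sigma^2}\Big[(n-1-2r^2)I+\frac{2xx^T}{\sigma^2}\Big].$$

Their spectral densities are $\omega\omega^T\rho_0$ and $(|\omega|^2I-\omega\omega^T)\rho_0$, where $\rho_0$ is the density of $\mathcal N(0,2\sigma^{-2}I)$ (Minh, 2016). The values of $\kappa$ are $2n/\sigma^2$ and $2n(n-1)/\sigma^2$, and $V\le\kappa$ in both cases.

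Both kernels satisfy $k(0)-k(x)\preceq\min(2,3r^2)\,k(0)$, so Corollary 7(ii) applies with $\Lambda=3R/\sigma$. In the other direction, $B=I/\sqrt n$ gives $k_B(x)=\|k(0)\|(1-2r^2/n)e^{-r^2}$. Hence $m_{k_B}(t)\ge\|k(0)\|/2$ for $t<n\log(R/\sigma)$.

Suppose that $R/\sigma$ exceeds a large absolute constant and $D\ge n\log(R/\sigma)$. Then (2) gives, with absolute constants,

$$\mathcal E_D^*(k_{\rm curl})\asymp\frac n{\sigma^2}\sqrt{\frac{\log(R/\sigma)}D},\qquad \mathcal E_D^*(k_{\rm div})\asymp\frac{n^2}{\sigma^2}\sqrt{\frac{\log(R/\sigma)}D}.$$

For the curl-free kernel, this saves a factor $n$ in the number of frequencies relative to the bound of Minh (2016), apart from logarithms.

## 5. Conclusion and Future Work

We have determined the best uniform error obtainable by choosing the factorization $\mu=\tilde\mu\rho$, and we have characterized the kernels for which it is of order $D^{-1/2}$. The choice can change the exponent of $D$ for rough kernels. For the smooth curl-free and divergence-free kernels, the formula gives the exact dependence on the dimension and the domain.

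The lower bound concerns independently sampled frequencies, and does not cover stratified or deterministic ones. We leave open the corresponding formula for the operator norm and the efficient computation of the weight in Proposition 4.

## Appendix A. Proofs of Main Mathematical Results

### A.1 Preliminary Results

The symbols $\varepsilon_l$ denote independent uniform signs, independent of the frequencies. For bounded $U\subset\mathbb R^d$, let $b(U)=\mathbb E\sup_{s\in U}\sum_l\varepsilon_ls_l$. We use the following published results.

**(F1) Contraction** (Ledoux and Talagrand, 1991, Chapter 4; Bednorz and Latała, 2014, Theorem 2.2). If the functions $\varphi_l$ are $1$-Lipschitz and vanish at $0$, then $\mathbb E\sup_{s\in U}\sum_l\varepsilon_l\varphi_l(s_l)\le b(U)$. In particular, for real $\alpha_l$ and vectors $f_l$ in a normed space,
$$\mathbb E\Big\|\sum_l\varepsilon_l\alpha_lf_l\Big\|\le\max_l|\alpha_l|\ \mathbb E\Big\|\sum_l\varepsilon_lf_l\Big\|.$$

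**(F2) Symmetrization and Lévy's inequality** (Ledoux and Talagrand, 1991, Chapters 2 and 6). Let $Y_l$ be independent integrable vectors in a separable Banach space. Then $\mathbb E\|\sum(Y_l-\mathbb EY_l)\|\le2\mathbb E\|\sum\varepsilon_lY_l\|$, and the same holds for one-sided suprema of empirical processes. If the $Y_l$ are centered, then $\mathbb E\|\sum\varepsilon_lY_l\|\le2\mathbb E\|\sum Y_l\|$. If they are symmetric, then $\mathbb P(\max_l\|Y_l\|>s)\le2\mathbb P(\|\sum Y_l\|>s)$.

**(F3) The Bernoulli theorem** (Bednorz and Latała, 2014, Theorem 1.1, combined with Talagrand's majorizing measure theorem, stated there as inequality (1)). We have $U\subset U_1+U_2$, where $\sup_{s\in U_1}\|s\|_{\ell^1}\le Cb(U)$ and $U_2$ has the following property. There are successively finer partitions $\mathcal A_j$ of $U_2$, for $j\ge0$, with at most $2^{2^j}$ cells, such that
$$\sum_{j\ge0}2^{j/2}\operatorname{diam}_{\ell^2}A_j(s)\le Cb(U)\qquad\text{for all }s\in U_2.$$
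Here $A_j(s)$ is the cell of $\mathcal A_j$ containing $s$.

**(F4) Harmonizable stable processes** (Marcus and Pisier, 1984). Let $\mathcal N(\epsilon)$ be the covering number of $\Omega$ for the pseudometric
$$d(x,y)=\Big(\int|e^{i\langle\omega,x\rangle}-e^{i\langle\omega,y\rangle}|^{3/2}d\xi\Big)^{2/3}.$$
The process $X$ has a continuous version on $\Omega$ if and only if $\int_0^\infty(\log\mathcal N(\epsilon))^{1/3}d\epsilon<\infty$.

If $\xi$ is a probability measure, then $X$ has, up to an absolute factor, the finite-dimensional distributions of the LePage series $\sum_{l\ge1}P_l^{-2/3}\zeta_le^{i\langle\omega_l,x\rangle}$. Here $(P_l)$ are the arrival times of a unit Poisson process, the $\zeta_l$ are i.i.d. uniform on the unit circle, and the $\omega_l$ are i.i.d. with law $\xi$. The three sequences are independent.

We also need an elementary estimate for frequencies at which some $\hat\nu$ is large.

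**Lemma 8.** *Let $t\ge n$ and let $\nu\le e^t\lambda$ be a symmetric probability measure. Suppose that $\hat\nu(\omega_l)\ge1/2$ for finitely many given frequencies $\omega_l$. Then, for real $c_l$ and $\vartheta_l$,*

$$\mathbb E\sup_{x\in\Omega}\Big|\sum_l\varepsilon_lc_l\cos(\langle\omega_l,x\rangle+\vartheta_l)\Big|\le5\sqrt t\,\Big(\sum_lc_l^2\Big)^{1/2}.$$

**Proof.** Call the sum $Z(x)$ and put $s^2=\sum c_l^2$. The average $\bar Z(x)=\int Z(x+u)\,d\nu(u)$ is the same sum with coefficients $c_l\hat\nu(\omega_l)$. By (F1), $\mathbb E\sup_\Omega|Z|\le2\mathbb E\sup_\Omega|\bar Z|$. For $\eta>0$ and $x\in\Omega$, Jensen's inequality gives

$$|\bar Z(x)|\le\frac1\eta\log\Big(\frac{e^t}{\operatorname{vol}\Omega}\int_{2\Omega}e^{\eta|Z(y)|}dy\Big).$$

Since $\mathbb Ee^{\eta|Z(y)|}\le2e^{\eta^2s^2/2}$, the right side has expectation at most $3t/\eta+\eta s^2/2$. The minimum over $\eta$ is $s\sqrt{6t}$. ∎

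### A.2 The Upper Bound

**Proof of Proposition 4.** If $N=0$, take $w=\sqrt n$. Otherwise, let $\mathcal P_j$ be the set of symmetric probability measures $\nu\le e^{t_j}\lambda$, and put

$$T(\nu)=\int(k(0)-k(u))\,d\nu(u)=\int(1-\hat\nu)\mu\,d\omega\in\mathcal S^+ .$$

Suppose first that $L<\infty$. Consider

$$\mathcal K=\Big\{\sum_{j<N}a_jT(\nu_j):\ a_j>0,\ \sum_{j<N}t_j/a_j^2\le1,\ \nu_j\in\mathcal P_j\Big\}.$$

The constraints are convex in the variables $(a_j,a_j\nu_j)$ and the sum is linear in them, so $\mathcal K$ is convex. Let $W_0\in\mathcal S^+$ be the element of least norm in its closure. We claim that $\|W_0\|\le3J_L(k)$.

Assume $W_0\ne0$ and put $B=W_0/\|W_0\|$. By the projection theorem, $\|W_0\|\le\langle B,W'\rangle$ for all $W'\in\mathcal K$. Take any numbers $m_j>m_{k_B}(t_j)$, and let $\nu_j$ be $\lambda$ conditioned on $\{k_B(0)-k_B\le m_j\}$. Then $\nu_j\in\mathcal P_j$ and $\langle B,T(\nu_j)\rangle\le m_j$. Put

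$$\Sigma=\sum_{j<N}t_j^{1/3}m_j^{2/3},\qquad a_j=\Sigma^{1/2}(t_j/m_j)^{1/3}.$$

Then $\sum t_j/a_j^2=1$, and so $\|W_0\|\le\sum a_jm_j=\Sigma^{3/2}$. Now let $m_j\downarrow m_{k_B}(t_j)$ and use

$$t_j^{1/3}m_{k_B}(t_j)^{2/3}\le2\int_{t_j/2}^{t_j}(m_{k_B}(t)/t)^{2/3}dt .$$

This gives $\|W_0\|\le2^{3/2}J_L(k)$, which proves the claim.

Choose $W'=\sum a_jT(\nu_j)\in\mathcal K$ with $\|W'\|\le3J_L(k)+\kappa$. Then $w=\sqrt n+\sum a_j(1-\hat\nu_j)$ has $W=\sqrt n\,k(0)+W'$, as required.

Now let $L=\infty$. For each finite $N$, take a family $(a_j,\nu_j)_{j<N}$ as above and replace $a_j$ by $\min(a_j,2^{j+1}\sqrt{t_j})$. The norm of $W'$ does not increase. We now have $\sum t_j/a_j^2\le2$ and $a_j\in[\sqrt{t_j},2^{j+1}\sqrt{t_j}]$. Each $\mathcal P_j$ is weakly compact, so along a diagonal subsequence of values of $N$ all the $a_j$ and $\nu_j$ converge.

For the limiting family, each partial sum $W_r=\sum_{j<r}a_jT(\nu_j)$ is a weak limit of operators of norm at most $3J_\infty(k)+\kappa$, and so obeys the same bound. For $r'>r$, positivity gives $\|W_{r'}-W_r\|^2\le\|W_{r'}\|^2-\|W_r\|^2$. Hence $W_r$ converges in $\mathcal S$. Define $w$ as before. Monotone convergence gives $W=\sqrt n\,k(0)+\lim W_r$. ∎

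The next lemma uses the argument by which Braunstein and Caves (1994) bound classical Fisher information by quantum Fisher information.

**Lemma 9.** *For $\rho=\rho_w$ and every $B\in\mathcal S$,*
$$\mathbb E_\rho\big[w^2\langle B,\tilde\mu\rangle^2\big]\le2\|W\|^2\|B\|^2.$$

**Proof.** Put $M=w\mu$. Testing Definition 2 with an injective operator shows that $w<\infty$ almost everywhere on $\{\mu\ne0\}$. Let $(e_a)$ be an orthonormal eigenbasis of $W$, with eigenvalues $s_a$. If $s_a=0$, then $Me_a=0$ almost everywhere, so we may delete the corresponding rows and columns of $B$. By Fatou's lemma, we may also assume that $B$ has finitely many nonzero entries.

Define $G\in\mathcal S$ by $G_{ab}=2B_{ab}/(s_a+s_b)$ at these entries, and by $0$ elsewhere. Then $B=(GW+WG)/2$, and

$$\langle B,M\rangle=\operatorname{tr}(GWM)=\operatorname{tr}\big[(W^{1/2}GM^{1/2})^*(W^{1/2}M^{1/2})\big].$$

By the Cauchy-Schwarz inequality and (1),

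$$\langle B,M\rangle^2\le\langle GWG,M\rangle\langle W,M\rangle\le2\|W\|^2\rho\,\langle GWG,M\rangle .$$

Divide by $\rho$ and integrate over $\{\rho>0\}$. The result follows from

$$\int\langle GWG,M\rangle\,d\omega=\langle GWG,W\rangle=\sum_{a,b}G_{ab}^2s_as_b\le\|B\|^2.\qquad∎$$

The following proof controls a random maximizer through mutual information, an idea of Russo and Zou (2016) that Asadi et al. (2018) combined with chaining. The coordinatewise use of Pinsker's inequality follows Marton (1986).

**Proof of Theorem 3.** Each term of (1) integrates to $1/2$. The first term gives $\|\tilde\mu\|\le2V$ and $\mathbb E\|\tilde\mu\|^2\le2V^2$. Changing one frequency changes the uniform error by at most $4V/D$, so the tail bound is McDiarmid's inequality.

If $N<\infty$, put $\nu_N=\delta_0$. Define the *level* of $\omega$ to be the least $j$ with $\hat\nu_j(\omega)\ge1/2$. It exists $\rho_w$-almost surely. Indeed, if $N=\infty$, then $w=\infty$ at every frequency without a level, because $a_j\ge\sqrt{t_j/2}$. We have

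$$w\ge\sqrt n\ \text{ everywhere},\qquad w\ge a_j/2\ \text{ on level }j+1.\tag{6}$$

Write $v_l=\tilde\mu(\omega_l)$ and $w_l=w(\omega_l)$, and let $j(l)$ be the level of $\omega_l$. By (F2),

$$D\,\mathcal E_D(\rho_w)\le2\,\mathbb EQ,\qquad Q=\mathbb E_\varepsilon\sup_{x\in\Omega}\Big\|\sum_l\varepsilon_l\cos\langle\omega_l,x\rangle\,v_l\Big\|.\tag{7}$$

In Steps 1 and 2 the frequencies are fixed, and are numbered so that $j(l)$ is nondecreasing.

*Step 1: smoothing the maximizer.* By (F1),

$$Q\le2\,\mathbb E\sup_{x\in\Omega}\Big\|\sum_l\varepsilon_l\,\hat\nu_{j(l)}(\omega_l)\cos\langle\omega_l,x\rangle\,v_l\Big\|.$$

Let $x^*=x^*(\varepsilon)$ attain this supremum. Draw $u_j\sim\nu_j$ independently of each other and of $\varepsilon$, and put $y_j=x^*+u_j$. Since $\nu_j$ is symmetric, $\mathbb E_u\cos\langle\omega,y_j\rangle=\hat\nu_j(\omega)\cos\langle\omega,x^*\rangle$. By Jensen's inequality,

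$$Q\le2\,\mathbb E\Big\|\sum_l\varepsilon_l\cos\langle\omega_l,y_{j(l)}\rangle\,v_l\Big\|.$$

The $\sigma$-algebras $\mathcal G_l=\sigma(\varepsilon_1,\dots,\varepsilon_{l-1},y_0,\dots,y_{j(l)})$ increase with $l$. Put $z_l=\mathbb E[\varepsilon_l\mid\mathcal G_l]$. The variables $(\varepsilon_l-z_l)\cos\langle\omega_l,y_{j(l)}\rangle$ are martingale differences with second moments at most $1$. By their orthogonality,

$$Q\le2\Big(\sum_l\|v_l\|^2\Big)^{1/2}+2\,\mathbb E\sup_B\sum_l|z_l|\,|\langle B,v_l\rangle|.\tag{8}$$

Here and in Step 3, $B$ ranges over the unit ball of $\mathcal S$.

*Step 2: the information bound.* Fix $j<N$ and put $Y=(y_0,\dots,y_j)$. Given $\varepsilon$, the $y_i$ are independent. Each has density at most $2^ne^{t_i}\le e^{2t_i}$ with respect to the uniform probability on $2\Omega$. Mutual information is at most the average relative entropy of the conditional law with respect to any fixed law. Therefore

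$$I(\varepsilon;Y)\le2\sum_{i\le j}t_i\le4t_j .$$

By the chain rule, $I(\varepsilon;Y)=\sum_lI(\varepsilon_l;Y\mid\varepsilon_1,\dots,\varepsilon_{l-1})$. If $j(l)=j$, the $l$-th term is the expected relative entropy of a sign with mean $z_l$ with respect to a uniform sign. By Pinsker's inequality it is at least $\mathbb Ez_l^2/2$. Hence

$$\sum_{l:\,j(l)=j}\mathbb Ez_l^2\le8t_j .$$

This also holds for $j=N<\infty$, since $|z_l|\le1$ and $D\le L<t_N$. Together with (6), it gives

$$\mathbb E\sum_l\frac{z_l^2}{w_l^2}\le\frac{8t_0}n+\sum_{j<N}\frac{32\,t_{j+1}}{a_j^2}\le136.\tag{9}$$

*Step 3: averaging over the frequencies.* For $\theta>0$, define

$$\varphi_\omega(s)=\max_{0\le z\le1}\Big(z|s|-\frac{\theta z^2}{w(\omega)^2}\Big).$$

This function is $1$-Lipschitz, vanishes at $0$, and is at most $w(\omega)^2s^2/(4\theta)$. By (8) and (9),

$$\frac Q2\le\Big(\sum_l\|v_l\|^2\Big)^{1/2}+136\,\theta+\sup_B\sum_l\varphi_{\omega_l}(\langle B,v_l\rangle).$$

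Now let the frequencies be random. The first term has expectation at most $V\sqrt{2D}$. By (F2), (F1) and Lemma 9, the last term has expectation at most

$$D\sup_B\mathbb E\varphi_{\omega_1}(\langle B,v_1\rangle)+2\,\mathbb E\Big\|\sum_l\varepsilon_lv_l\Big\|\le\frac{D\|W\|^2}{2\theta}+2V\sqrt{2D}.$$

Minimizing over $\theta$ and using (7), we obtain

$$\sqrt D\,\mathcal E_D(\rho_w)\le12\sqrt2\,V+8\sqrt{68}\,\|W\|\le17V+66\|W\|.\qquad∎$$

### A.3 The Lower Bound

Kernels that are uniformly close have close profiles. We therefore bound the profile of the sampled kernel, which has only $D$ terms.

**Lemma 10.** *Let $h(x)=\sum_{l=1}^Dc_l\cos\langle\omega_l,x\rangle$, with fixed frequencies and $c_l\ge0$. Put*

$$b=\mathbb E\sup_{x\in\Omega}\Big|\sum_l\varepsilon_lc_l\cos\langle\omega_l,x\rangle\Big|,\qquad\beta=b+h(0)\sqrt{n/D}.$$

*Then $J_D(h)\le C\beta\sqrt D$. If all $c_l$ equal $1/D$, then also $m_h(t)\le C(\beta+D\beta^2/t)$ for $t\ge4n$.*

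**Proof.** Assume $h\neq0$, discard the zero coefficients, and put $\Omega'=\frac12\Omega$.

*Step 1: from cosines to exponentials.* Let $I_1=\{l:\hat\lambda(\omega_l)<1/2\}$, and let $I_0$ be the set of remaining indices. We have
$$2\sin\langle\omega,u\rangle\sin\langle\omega,x\rangle=\cos\langle\omega,x-u\rangle-\cos\langle\omega,x+u\rangle.$$
Together with (F1), applied with the multipliers $\sin\langle\omega_l,u\rangle$, this gives for each $u\in\Omega'$

$$\mathbb E\sup_{x\in\Omega'}\Big|\sum_l\varepsilon_lc_l\sin^2\langle\omega_l,u\rangle\,\sin\langle\omega_l,x\rangle\Big|\le b .$$

The average of $\sin^2\langle\omega_l,u\rangle$ over $u\in\Omega'$ is $(1-\hat\lambda(\omega_l))/2$, which exceeds $1/4$ on $I_1$. By Jensen's inequality and (F1),

$$\mathbb E\sup_{x\in\Omega'}\Big|\sum_{l\in I_1}\varepsilon_lc_l\sin\langle\omega_l,x\rangle\Big|\le4b.$$

The corresponding expression with cosines is at most $b$, again by (F1).

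Next, split each term with $l\in I_0$ into $\lceil Dc_l/h(0)\rceil$ equal terms, and keep the notation $c_l,\omega_l,I_0$ for the new list. The function $h$ is unchanged and has $D'\le2D$ terms. Moreover $\sum_{I_0}c_l^2\le h(0)^2/D$. Define

$$\tau(x)=\big(c_le^{i\langle\omega_l,x\rangle}\big)_{l\le D'}\in\mathbb C^{D'}=\mathbb R^{2D'}.$$

Apply Lemma 8, with $\nu=\lambda$ and $t=n$, to the cosines and to the sines indexed by $I_0$. Adding the four bounds gives

$$b(\tau(\Omega'))\le5b+10h(0)\sqrt{n/D}\le10\beta.$$

*Step 2: a chain of large cells.* Choose a Borel map $\tau':\Omega'\to\tau(\Omega')$ with finite range and $\|\tau-\tau'\|_{\ell^1}\le\beta$ everywhere. Apply (F3) to its range, and fix a decomposition of each point of that range. Let $p(x)$ be the $U_2$-component of $\tau'(x)$. Then $p$ is Borel, has finite range, and satisfies

$$\sum_l|\tau_l(x)-p_l(x)|\le C\beta\qquad(x\in\Omega').\tag{10}$$

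Pull the partitions $\mathcal A_j$ back to $\Omega'$ by $p$. In the $j$-th partition, the cells of relative volume less than $e^{-2^{j+1}}$ have total relative volume at most $(2/e^2)^{2^j}$. These numbers sum to less than $1$. So there is a point $x_0\in\Omega'$ whose cells $A_j$ satisfy $\operatorname{vol}A_j\ge e^{-2^{j+1}}\operatorname{vol}\Omega'$ for every $j$. The numbers $\Delta_j=\operatorname{diam}_{\ell^2}p(A_j)$ are nonincreasing, and

$$\sum_j2^{j/2}\Delta_j\le C\beta.\tag{11}$$

*Step 3: bounding the profile.* Define

$$F(\Delta)=\max\Big\{\sum_lc_ls_l:\ 0\le s_l\le1,\ \sum_lc_l^2s_l\le\Delta^2\Big\}.$$

For $x\in A_j$, put

$$r_l=\frac{|\tau_l(x)-\tau_l(x_0)|}{2c_l}\in[0,1],\qquad q_l=\min\Big(r_l,\frac{|p_l(x)-p_l(x_0)|}{2c_l}\Big).$$

Then $\sum c_l^2q_l^2\le\Delta_j^2$, and (10) gives $\sum c_l(r_l-q_l)\le C\beta$. Since $r_l^2\le q_l^2+2(r_l-q_l)$,

$$h(0)-h(x-x_0)=2\sum_lc_lr_l^2\le C\beta+2F(\Delta_j).$$

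The set $A_j-x_0$ lies in $\Omega$ and has $\lambda$-measure at least $2^{-n}e^{-2^{j+1}}$. Consequently,

$$m_h(t)\le C\beta+2F(\Delta_j)\qquad\text{if }t\ge4n\text{ and }2^{j+2}\le t<2^{j+3}.\tag{12}$$

If all $c_l$ equal $1/D$, then no term was split and $F(\Delta)\le D\Delta^2$. The second assertion of the lemma then follows from (11) and (12).

*Step 4: summation.* Let $c^*$ be the nondecreasing step function on $[0,D']$ that takes each value $c_l$ on an interval of length one. Let $d_j$ be the largest number in $[0,D']$ with $\int_0^{d_j}(c^*)^2\le\Delta_j^2$. Then $d_j$ decreases to $0$.

In the linear program defining $F$, index $l$ has value $c_l$ and cost $c_l^2$. The optimum therefore uses the smallest coefficients first. By the Cauchy-Schwarz inequality,

$$F(\Delta_j)=\int_0^{d_j}c^*\le\sum_{i\ge j}(d_i-d_{i+1})^{1/2}\Delta_i .$$

Subadditivity of $s\mapsto s^{2/3}$, Hölder's inequality and (11) now give

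$$\sum_j2^{j/3}F(\Delta_j)^{2/3}\le5\sum_i(d_i-d_{i+1})^{1/3}\big(2^{i/2}\Delta_i\big)^{2/3}\le CD^{1/3}\beta^{2/3}.$$

Use $m_h(t)\le2h(0)$ for $t<4n$, and (12) for $t\ge4n$. We obtain

$$J_D(h)^{2/3}\le Cn^{1/3}h(0)^{2/3}+CD^{1/3}\beta^{2/3}+C\sum_j2^{j/3}F(\Delta_j)^{2/3}\le CD^{1/3}\beta^{2/3}.\qquad∎$$

**Proof of Theorem 5.** The upper bound follows from Theorem 3 and Proposition 4 with $L=D$.

For the lower bound, fix any $\rho$ and put $v_l=\tilde\mu(\omega_l)$. Centering the summands and applying (F2) gives

$$\frac1D\,\mathbb E\sup_{x\in\Omega}\Big\|\sum_l\varepsilon_l\cos\langle\omega_l,x\rangle\,v_l\Big\|\le2\mathcal E_D(\rho)+\frac{\|k(0)\|}{\sqrt D}.\tag{13}$$

Khintchine's inequality in Hilbert space and the Cauchy-Schwarz inequality give

$$\mathbb E\Big\|\sum_l\varepsilon_lv_l\Big\|\ge\frac1{\sqrt3}\,\mathbb E\Big(\sum_l\|v_l\|^2\Big)^{1/2}\ge\sqrt{D/3}\ \mathbb E\|v_1\|.\tag{14}$$

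Taking $x=0$ in (13), we conclude that $V\le C(\sqrt D\,\mathcal E_D(\rho)+\kappa)$.

Next fix $B\in\mathcal S^+$ with $\|B\|\le1$. Lemma 10 applies to $h=\langle B,\hat k_D\rangle$, whose coefficients $\langle B,v_l\rangle/D$ are nonnegative. Put $\delta=\sup_\Omega|h-k_B|$. Then $m_{k_B}\le m_h+2\delta$, and so

$$J_D(k_B)^{2/3}\le J_D(h)^{2/3}+3D^{1/3}(2\delta)^{2/3}.$$

Thus $J_D(k_B)\le C\sqrt D(\beta+\delta)$ for every realization of the frequencies. By (13) and $\mathbb Eh(0)=k_B(0)\le\|k(0)\|$,

$$\mathbb E(\beta+\delta)\le3\mathcal E_D(\rho)+2\kappa/\sqrt D.\tag{15}$$

Taking expectations, then the supremum over $B$ and the infimum over $\rho$, proves (2).

For (3), fix an injective $B\in\mathcal S^+$ of norm one. The measure $\xi=\langle B,\mu\rangle d\omega$ has two support points $\omega'\ne\pm\omega''$. So there is $x_1\in\Omega$ for which $\cos\langle\cdot,x_1\rangle$ is not $\xi$-almost everywhere constant. Put

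$$r=k_B(x_1)/k_B(0),\qquad Y_l=(\cos\langle\omega_l,x_1\rangle-r)\langle B,v_l\rangle.$$

The $Y_l$ are centered. Their first absolute moment is $\int|\cos\langle\omega,x_1\rangle-r|\,d\xi$, which is positive and does not depend on $\rho$. Also $|\sum Y_l|\le2D\sup_\Omega\|\hat k_D-k\|$. By (F2) and the scalar form of (14), $\inf_D\sqrt D\,\mathcal E_D^*>0$.

Since $k_B$ is not constant on $\Omega$, we also have $J_D(k)\ge J_1(k_B)>0$. The terms $V$ and $\kappa$ in (2) can therefore be absorbed into constants depending on $k$ and $\Omega$. ∎

**Proof of (5).** For $\rho=\mu$, all coefficients of $h=\hat k_D$ equal $1/D$. Put $t=D^{1/(1+\alpha)}$ and $\epsilon=t/D=t^{-\alpha}$, with $D$ so large that $t\ge4$. The second assertion of Lemma 10 gives

$$\epsilon\le m_k(t)\le m_h(t)+2\delta\le C(\beta+\delta+\beta^2/\epsilon).$$

Hence $\beta+\delta\ge c\epsilon$ for every realization. Now apply (15) and note that $D^{-1/2}=o(\epsilon)$, since $\alpha<1$. ∎

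### A.4 The Rate $D^{-1/2}$

**Proof of Theorem 6.** Theorem 3 and Proposition 4 with $L=\infty$ give (c)⇒(b). Markov's inequality gives (b)⇒(a), and homogeneity gives (c)⇒(d).

*(a)⇒(c).* Let $\hat k_D'$ be an independent copy of $\hat k_D$. Then $S_D=D(\hat k_D-\hat k_D')$ is a sum of $D$ i.i.d. symmetric vectors in $C(\Omega;\mathcal S)$. Choose $M$ such that $\mathbb P(\|S_D\|_\infty>M\sqrt D)\le1/4$ for all $D$.

For $r\in\mathbb N$, write $S_{rD}$ as a sum of $r$ independent copies of $S_D$. Lévy's inequality gives $(1-q)^r\ge1/2$, where $q=\mathbb P(\|S_D\|_\infty>M\sqrt{rD})$. Thus $q\le1/r$. Integrating this tail bound and using Jensen's inequality,

$$D\,\mathcal E_D(\rho)\le\mathbb E\|S_D\|_\infty\le CM\sqrt D .$$

By (2), $J_\infty(k)=\sup_DJ_D(k)<\infty$.

*(d)⇒(c).* The map $B\mapsto J_\infty(k_B)$ is homogeneous and monotone on $\mathcal S^+$. If (c) fails, choose $B_i\in\mathcal S^+$ with $\|B_i\|\le1$ and $J_\infty(k_{B_i})\ge4^i$. Then $B=\sum_i2^{-i}B_i$ violates (d).

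It remains to prove (d)⇔(e). Fix $B$, and write $g=k_B$ and $\xi=\langle B,\mu\rangle d\omega$. We may assume $g\neq0$.

*(e)⇒(d).* With $d$ as in (F4), we have $g(0)-g(x-y)\le2^{-1/2}d(x,y)^{3/2}$. One of the $\mathcal N(\epsilon)$ balls covering $\Omega$ meets $\frac12\Omega$ in a set of $\lambda$-measure at least $2^{-n}/\mathcal N(\epsilon)$. This set has $d$-diameter at most $2\epsilon$. Subtracting one of its points from it shows that

$$m_g\big(n+\log\mathcal N(\epsilon)\big)\le2\epsilon^{3/2}.$$

Since $m_g\le2g(0)$, the layer-cake formula and (F4) give

$$J_\infty(g)^{2/3}=3\int_0^\infty m_g(u^3)^{2/3}du\le3\cdot2^{2/3}\int_0^{g(0)^{2/3}}\big(n+\log\mathcal N(\epsilon)\big)^{1/3}d\epsilon<\infty.$$

*(d)⇒(e).* Apply Proposition 4 to the scalar kernel $g$ with $L=\infty$, and define levels as in the proof of Theorem 3. Then $\xi$-almost every frequency has a level. Let $\xi_j$ be the $\xi$-mass of level $j$. By (6), $\sum a_j\xi_{j+1}\le2\int w\,d\xi<\infty$. Hölder's inequality gives

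$$\sum_jt_j^{1/3}\xi_{j+1}^{2/3}\le\Big(\sum_j\frac{t_j}{a_j^2}\Big)^{1/3}\Big(\sum_ja_j\xi_{j+1}\Big)^{2/3}<\infty.\tag{16}$$

Up to an absolute factor, $X$ has the finite-dimensional distributions of $\sum_j\xi_j^{2/3}X_j$. Here the $X_j$ are independent LePage series, with frequencies drawn from $\xi$ conditioned on level $j$. Levels of zero mass are omitted.

In $X_j$, bound the first $t_j$ terms by their moduli. In the remaining terms, replace $\zeta_l$ by $\varepsilon_l\zeta_l$, which preserves the law. Then apply Lemma 8 to the real and imaginary parts, conditionally on everything except the signs. We have $\mathbb EP_l^{-r}\le Cl^{-r}$ for $r\in\{2/3,4/3\}$ and $l>r$. Therefore

$$\mathbb E\sup_\Omega|X_j|\le\sum_{l\le t_j}\mathbb EP_l^{-2/3}+10\sqrt{t_j}\Big(\sum_{l>t_j}\mathbb EP_l^{-4/3}\Big)^{1/2}\le Ct_j^{1/3}.$$

The same estimate, applied to finite blocks of the tail, shows that the series for $X_j$ converges in $L^1(\mathbb P;C(\Omega))$. This justifies the use of Lemma 8 and gives $X_j$ continuous paths. By (16), $\sum_j\xi_j^{2/3}X_j$ converges uniformly on $\Omega$ almost surely, which proves (e). ∎

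**Proof of Corollary 7.** (i) Let $\nu_j$ be uniform on $e^{-2^j}\Omega$, so that $\nu_j\le e^{t_j}\lambda$. Let $a_j=a\,2^{j\alpha}$. Since $\alpha>1/2$, a large $a$ gives $\sum t_j/a_j^2\le2$. With $R=\max_\Omega|x|$, we have
$$1-\hat\nu_j(\omega)\le\min\big(2,R|\omega|e^{-2^j}\big).$$

Let $j_0\ge0$ be the least integer with $2^{j_0}\ge\log(2+|\omega|)$. Then

$$\sum_ja_j(1-\hat\nu_j(\omega))\le2a\sum_{j\le j_0}2^{j\alpha}+aR\sum_{j>j_0}2^{j\alpha}e^{-2^{j-1}}.$$

The right side is at most a multiple of $\log^\alpha(2+|\omega|)$, with a factor independent of $\omega$. So a multiple of $\log^\alpha(2+|\omega|)$ is a weight of order $\infty$. The density (1) is unchanged when $w$ is multiplied by a constant, and Theorem 3 gives (b).

For $\alpha=1/2$, take the scalar kernel $g$ of Example 3 with $s\in\ell^1\setminus\ell^{2/3}$. The spectral measure of $g_i$ is Gaussian with variance $2e^{2^{i+1}}$, so its $\log^{1/2}$ moment is at most $C2^{i/2}$. The moment for $g$ is therefore finite, while $J_\infty(g)=\infty$.

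(ii) Since $\lambda(e^{-t/n}\Omega)=e^{-t}$, every $B\in\mathcal S^+$ with $\|B\|\le1$ satisfies

$$m_{k_B}(t)\le\|k(0)\|\min\big(2,\Lambda e^{-t/n}\big).$$

Splitting the integral at $T=n\log(2+\Lambda)$ gives

$$J_\infty(k_B)^{2/3}\le C\|k(0)\|^{2/3}\big(T^{1/3}+nT^{-2/3}\big)\le C\|k(0)\|^{2/3}T^{1/3}.$$

Now (4) follows from Theorem 3 and Proposition 4. ∎
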